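# The Price of Ambiguity in Bipartite Hardening

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft database is one whose references have not yet been resolved to entities. Cohen, Kautz and McAllester formulated *hardening* as the problem of interpreting the references so as to minimize the number of distinct tuples plus the cost of the interpretation. They showed that hardening is NP-hard even in the bipartite case, where each soft reference chooses from a list of hard references. We determine how well this case can be approximated when the lists have length at most $d\ge 2$ and the relations have bounded arity. For every fixed $d$ and every fixed arity, we give an algorithm with ratio $O(n^{1-1/d})$ on $n$ tuples that uses a nearly linear number of arithmetic operations. Conversely, for every $d$ and $\epsilon>0$ there is a constant arity at which the ratio $n^{1-1/d-\epsilon}$ is NP-hard to achieve. Thus, unless P = NP, $1-1/d$ is the best exponent that holds for all fixed arities.

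**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** data integration, approximation

## 1. INTRODUCTION

Facts extracted from text mention people and things by name, and a name seldom identifies its bearer. Often, however, a catalog of known entities narrows each name down to a few candidates. One would then like to choose among the candidates so that as many of the extracted facts as possible coincide.

As an example, consider Figure 1. No name has more than two readings, and one choice of readings turns all three facts into the same fact. Notice that resolving any single name accomplishes nothing. The saving appears only when several names are resolved together.

> *A soft database:*
> coauthor("J. Lee"$_{p1}$, "A. Rao"$_{p1}$).
> coauthor("J. Lee"$_{p2}$, "Anil Rao"$_{p2}$).
> coauthor("Jin Lee"$_{p3}$, "A. Rao"$_{p3}$).
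>
> *The catalog:* jane_lee, jin_lee, anil_rao, asha_rao.
>
> *The smallest hard database:* coauthor(jin_lee, anil_rao).
>
> **Figure 1: Bipartite hardening with ambiguity two. Subscripts name the source documents.**

This is the bipartite case of the hardening problem of Cohen, Kautz and McAllester [8]. They prove that it is NP-hard to solve exactly, and they propose a greedy heuristic that resolves one name at a time. The heuristic has no useful worst-case guarantee: given $n$ facts like those of Figure 1, it keeps all $n$ where one would do. They call the largest number $d$ of candidates for a name the *ambiguity*, and use it only in their discussion of running time.

Here we show that ambiguity governs the attainable quality of a hardening. Suppose that the soft facts can be hardened into $m$ facts. For fixed $d\ge2$ and fixed arity, we can find a hardening with $O(m^d)$ facts in nearly linear time. On the other hand, at a large enough constant arity it is NP-hard to find one with $m^{d-\epsilon}$ facts. In terms of the input size $n$, the corresponding threshold for the approximation ratio is $n^{1-1/d}$. With two candidates per name it is $\sqrt n$, even if no name occurs more than twice.

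The hardness theorem of [8] also holds when every name occurs only once. We show that this further restriction makes the best ratio a constant. For arity $k$ and $d\ge3$, the constant lies between $(d-1)^k$ and $d^k$ unless P = NP.

## 2. A FORMAL VIEW OF BIPARTITE HARDENING

We follow the definitions of [8]. A *soft database* $S$ is a set of tuples $R(r_1,\ldots,r_j)$, where $R$ is a relation symbol and the $r_i$ are references. We write $n=|S|$, assume $n\ge2$, and let $k$ be the maximum arity.

We are also given a set $I_{\rm pot}$ of potential arcs $r\stackrel{w}{\to}h$ with weights $w\ge0$. A reference is *soft* if it has an outgoing arc and *hard* if it has an incoming arc. Throughout, $I_{\rm pot}$ is *bipartite*, meaning that no reference is both. It has *ambiguity* at most $d$ if no reference has more than $d$ outgoing arcs.

An *interpretation* $I\subseteq I_{\rm pot}$ contains at most one arc out of each reference. We let $I(r)$ be the head of that arc, or $r$ itself if there is none. Applying $I$ to every reference of every tuple gives the set $I(S)$. The cost in [8] is $w(I)+\lambda_1|I(S)|+\lambda_2|I|$, where $w(I)$ is the total weight of $I$. We take $\lambda_1>0$ and $\lambda_2\ge0$. After adding $\lambda_2$ to each weight and dividing by $\lambda_1$, the cost becomes

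$$c(I)=w(I)+|I(S)|. \qquad (1)$$

Let OPT be the minimum cost. Since the empty interpretation costs $n$, we have $1\le {\rm OPT}\le n$. An instance is *unweighted* if all weights in (1) are zero. We write $[j]$ for $\{1,\ldots,j\}$ and $\log$ for the binary logarithm.

## 3. BEATING THE EXPONENT $1-1/d$ IS NP-HARD

Here we prove the lower bound. It needs no weights, only one relation symbol, and few occurrences of each soft reference.

**THEOREM 3.1.** *For every $d\ge2$ and $0<\epsilon<1/2$ there is a $k$ such that the following hold for unweighted bipartite instances with one relation of arity $k$, ambiguity at most $d$, and at most $d$ occurrences of each soft reference.*

*(a) Unless P = NP, no polynomial time algorithm approximates OPT within $n^{1-1/d-\epsilon}$.*

*(b) For every sufficiently large constant $m$, it is NP-hard to distinguish ${\rm OPT}\le m$ from ${\rm OPT}>m^{d-\epsilon}$.*

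The proof has three steps. We start from a gap of nearly $d$ in the number of true literals in a constraint. We convert it into a gap of nearly $d$ in the number of distinct references within one tuple. Finally we move the gap into the exponent.

For the first step, consider variables with values in $[d]$. A *literal* is a statement $x=b$, and a *pattern* is a sequence of literals, with repetitions allowed. Apart from the bound $B$, the following lemma is a theorem of Brandts, Wrochna and Živný [6], and for $d=2$ of Austrin, Guruswami and Håstad [3]. Since we need $B$, we give a proof along the lines of [6].

**LEMMA 3.2.** *For $d\ge2$ and $\eta>0$ there are constants $K$ and $B$ with the following property. Given a set of patterns of length $K$, with each variable in at most $B$ patterns, it is NP-hard to distinguish these cases.*

*Yes: some assignment makes at most $(1/d+\eta)K$ literals true in every pattern.*

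*No: every assignment makes some pattern entirely true.*

PROOF. Let $g=\lceil d/\eta\rceil$, $K_j=j!\,g^{j-1}$ and $K=K_d$. We begin with a combinatorial claim, in which partitions may have empty parts.

*Claim.* Let $\mathcal F$ be an upward closed family of subsets of a finite set, all of size at least $g$. Suppose every partition of a subset $T$ into $j$ parts has a part in $\mathcal F$. Then there is a sequence of $K_j$ subsets of $T$, all in $\mathcal F$, such that each point lies in at most a fraction $1/j+(j-1)/g$ of them.

For $j=1$ take $T$ itself. For $j\ge2$ let $P\subseteq T$ be a minimal member of $\mathcal F$. For $a\in P$ we have $P\setminus\{a\}\notin\mathcal F$, so $(T\setminus P)\cup\{a\}$ satisfies the hypothesis with $j-1$ parts. Take the sequences given by induction for $g$ different points $a\in P$. Repeat each $j-1$ times, and append $gK_{j-1}$ copies of $P$. The total length is $K_j$. A point of $P$ lies in at most a fraction $1/j+1/g$ of these sets. Any other point lies in at most a fraction $\frac{j-1}{j}\left(\frac1{j-1}+\frac{j-2}{g}\right)$. This proves the claim.

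We reduce from label cover. An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(a,b)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $a$ to the label of $b$. For each $\gamma>0$ there are a finite $\Sigma$ and a constant $D$ such that, on graphs of maximum degree at most $D$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\gamma$ of the edges can be satisfied [1, 10, 16]. Take $\gamma<1/(dg)^2$.

We use the layered construction of [9]. A *chain* is any sequence $\mathbf e=(e_1,\ldots,e_{d-1})$ of edges $e_i=(a_i,b_i)$. Let $\Lambda=\Sigma^{d-1}$. For $0\le j<d$ define a *node* $v_j(\mathbf e)$ and a map $\pi_{\mathbf e,j}:\Lambda\to\Lambda$ by

$$v_j(\mathbf e)=(b_1,\ldots,b_j,a_{j+1},\ldots,a_{d-1}),$$
$$\pi_{\mathbf e,j}(\alpha)=(\pi_{e_1}(\alpha_1),\ldots,\pi_{e_j}(\alpha_j),\alpha_{j+1},\ldots,\alpha_{d-1}).$$

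There is a variable $x_{v,h}$ for each node $v$ and each function $h:\Lambda\to[d]$. The *set* of the literal $x_{v,h}=b$ is $h^{-1}(b)$. If $v=v_j(\mathbf e)$, the *pullback* of the literal along $\mathbf e$ is the preimage of its set under $\pi_{\mathbf e,j}$.

For each chain, include as a pattern every sequence of $K$ literals at its nodes whose pullbacks cover each point of $\Lambda$ at most $(1/d+\eta)K$ times. Each chain contributes a bounded number of patterns, and each node lies on at most $D^{d-1}$ chains. This gives the bound $B$.

Suppose a labeling satisfies every edge. Label each node $v$ coordinatewise by $\alpha(v)\in\Lambda$, and set $x_{v,h}=h(\alpha(v))$. A literal on the chain $\mathbf e$ is true exactly when its pullback contains $\alpha(v_0(\mathbf e))$. So we are in the Yes case.

Conversely, suppose some assignment makes no pattern entirely true. Fix a node $v$, and let $\mathcal F$ be the upward closure of the sets of the true literals at $v$. Every partition of $\Lambda$ into $d$ parts is described by some $h$, and so has a part in $\mathcal F$. If all members of $\mathcal F$ had size at least $g$, we could apply the claim and shrink each resulting set to the set of a true literal. That would give an entirely true pattern on any chain through $v$. Hence some true literal at $v$ has a set $P_v$ of size less than $g$.

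On any chain, the pullbacks of these $d$ chosen literals are not pairwise disjoint. Otherwise $K/d$ copies of each would form an entirely true pattern. So for each $\mathbf e$ there are $i<j$ and $\alpha\in\Lambda$ with

$$\pi_{\mathbf e,i}(\alpha)\in P_{v_i(\mathbf e)}\quad\text{and}\quad \pi_{\mathbf e,j}(\alpha)\in P_{v_j(\mathbf e)}.$$

The $j$th coordinates of these two vectors are $\alpha_j$ and $\pi_{e_j}(\alpha_j)$. By averaging, we can fix $i$, $j$ and all edges except $e_j$ so that such an $\alpha$ exists for at least a fraction $1/d^2$ of the choices of $e_j$. Now $v_i(\mathbf e)$ depends only on $a_j$, and $v_j(\mathbf e)$ only on $b_j$. Label each vertex independently by the $j$th coordinate of a random member of its corresponding set $P_v$, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $1/(dg)^2>\gamma$. $\square$

For the second step we introduce an intermediate problem. A *window system* consists of items, a nonempty list of colors for each item, and a family of sets of items called *windows*. A *coloring* gives each item a color from its list. A window *shows* the colors of its items.

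**LEMMA 3.3.** *For $d\ge2$ and $\rho>1/d$ there are constants $M$, $s$ and $k$ with the following property. Consider window systems with colors in $[M]$, lists of size at most $d$, windows of size at most $k$, and each item in at most $d$ windows. It is NP-hard to distinguish these cases.*

*Yes: under some coloring every window shows at most $\rho s$ colors.*

*No: under every coloring some window shows at least $s$ colors.*

PROOF. Apply Lemma 3.2 with $\eta=(\rho-1/d)/2$. Let $t=\lceil1/\eta\rceil$, $s=Kt$ and $M=ds$. We first ignore the requirement that each item be in at most $d$ windows.

Replace each variable $x$ by a grid of items $(x,u)$, one for each $u\in[M]^d$. The list of $(x,u)$ is $\{u_1,\ldots,u_d\}$. A *segment* for the literal $x=b$ is a set of $t$ items $(x,u)$ whose vectors agree outside coordinate $b$. For each pattern, and each way of choosing one segment for each of its $K$ literals, make the union of the segments a window.

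Given a Yes assignment $\sigma$, color $(x,u)$ with $u_{\sigma(x)}$. A segment for a true literal shows $t$ colors, and a segment for a false literal shows one. So each window shows at most $(1/d+\eta)Kt+K\le\rho s$ colors.

In the No case, consider any coloring. For each $x$ there is a coordinate $b=\sigma(x)$ such that at least $M^d/d$ of the items $(x,u)$ have color $u_b$. The grid is a union of $M^{d-1}$ lines in direction $b$, so one line contains at least $M/d=s$ such items. Their colors are distinct.

The assignment $\sigma$ makes some pattern entirely true. Go through its $K$ literals. For each, pick $t$ of these items on the line of its variable, avoiding all colors picked earlier. This is possible because at most $(K-1)t$ colors have been picked. The result is a window showing $s$ colors.

So far each item lies in a bounded number of windows, and it remains to reduce the bound to $d$. For each item $a$ and each nonempty family $\mathcal W$ of at most $d$ windows containing $a$, make a copy $a_{\mathcal W}$ with the same list. Place it in exactly the windows of $\mathcal W$, and delete the original items. Window sizes remain bounded by a constant $k$. The Yes case is preserved by giving each copy the color of its original.

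For the No case, take any coloring of the copies. We claim that each original item $a$ has a color in its list that is now shown by every window that contained $a$. If not, choose for each color $\kappa$ in the list a window $W_\kappa$ that contained $a$ and does not show $\kappa$. These windows form a family $\mathcal W$ of size at most $d$. But $a_{\mathcal W}$ has some color $\kappa$ and lies in $W_\kappa$, a contradiction.

Give each original item such a color. Every original window then shows a subset of the colors shown by its new version. So some new window shows at least $s$ colors. $\square$

The last step makes one copy of the window system for each polynomial of degree less than $s$. Each color in a tuple reveals one value of the polynomial. A tuple with few colors can therefore be shared by many copies, while a tuple with $s$ colors identifies its copy.

PROOF OF THEOREM 3.1. Choose $\rho>1/d$ with $\rho<1/d+\epsilon$ and $1/\rho>d-\epsilon$. Take a system from Lemma 3.3 with $N$ windows. Let $q>M$ be a prime, to be chosen below, and regard the colors as elements of the field $\mathbb F_q$.

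For each item $a$ and each polynomial $f$ over $\mathbb F_q$ of degree less than $s$, create a soft reference $r_{a,f}$. For each color $\kappa$ in the list of $a$, give it an arc of weight zero to the hard reference $\langle\kappa,f(\kappa)\rangle$. For each window $W=\{a_1,\ldots,a_j\}$ and each $f$, put into $S$ the tuple

$$\Phi_{W,f}=R(r_{a_1,f},\ldots,r_{a_j,f},*,\ldots,*).$$

Here $*$ is a reference without arcs that pads the arity to $k$. The instance satisfies all the restrictions in the theorem, and $n\le Nq^s$.

In the Yes case, interpret every copy according to the same good coloring. The image of $\Phi_{W,f}$ is determined by its sequence of colors and stars, together with at most $\rho s$ values of $f$. Writing $C=(M+1)^k$, we have

$${\rm OPT}\le Cq^{\rho s}. \qquad (2)$$

In the No case, fix any $I$ and any $f$. The arcs chosen for the references $r_{a,f}$ define a partial coloring, which we complete arbitrarily. Some window $W$ shows at least $s$ colors. So $I(\Phi_{W,f})$ contains either an uninterpreted reference $r_{a,f}$ or the values of $f$ at $s$ distinct points. Either way it differs from every $I(\Phi_{W',f'})$ with $f'\ne f$. Hence

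$${\rm OPT}\ge q^s. \qquad (3)$$

For (a), choose $q$, polynomially bounded in $N$, with $q^{s(1/d+\epsilon-\rho)}>CN$. Then $n^{1-1/d-\epsilon}\cdot Cq^{\rho s}<q^s$, so the supposed approximation distinguishes (2) from (3).

For (b), use Bertrand's postulate to choose $q$ between $\frac12(m/C)^{1/(\rho s)}$ and $(m/C)^{1/(\rho s)}$. The bound in (2) is then at most $m$. For large $m$ we have $q>M$ and $q^s\ge2^{-s}(m/C)^{1/\rho}>m^{d-\epsilon}$. $\square$

## 4. A PLURALITY HARDENING ALGORITHM

We now show that both exponents in Theorem 3.1 are attained. The algorithm finds a fractional interpretation and then, roughly speaking, gives each reference its most likely reading.

We represent references by integers and count each arithmetic operation on reals, including $\exp$ and $\ln$, as one step. For rational weights one can instead solve the linear program below exactly. This gives the same guarantees in polynomial time on a Turing machine.

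**THEOREM 4.1.** *Fix $k$ and $d\ge2$. Given a bipartite instance with arity at most $k$, ambiguity at most $d$ and arbitrary nonnegative weights, one can deterministically find, in $O(|I_{\rm pot}|+n\log^5n)$ steps, an interpretation $I$ with*

$$w(I)\le10d\cdot{\rm OPT}\quad\text{and}\quad |I(S)|\le(24\cdot2^k\cdot{\rm OPT})^d.$$

*In particular, $c(I)\le(24\cdot2^k\,n^{1-1/d}+10d)\cdot{\rm OPT}$.*

We first introduce some notation. For a reference $r$ occurring in $S$, let $\mathtt{choices}(r)$ consist of $r$ and the heads of its arcs. Let $w(r,h)$ be the least weight of an arc from $r$ to $h$, and let $w(r,r)=0$. For $\Phi=R(r_1,\ldots,r_j)\in S$, let $\mathtt{options}(\Phi)$ be the set of tuples $\Psi=R(\Psi_1,\ldots,\Psi_j)$ with $\Psi_i\in\mathtt{choices}(r_i)$. A tuple has at most $Q=(d+1)^k$ options. Equal options of different tuples can be identified by sorting.

A *point* $u=(x,y,z)$ consists of a probability distribution $x_r$ on each set $\mathtt{choices}(r)$, a distribution $y_\Phi$ on each set $\mathtt{options}(\Phi)$, and a number $z_\Psi\in[0,1]$ for each distinct option $\Psi$. Its cost is

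$$\bar c(u)=\sum_{r,v}w(r,v)\,x_r(v)+\sum_\Psi z_\Psi .$$

For every $\Phi=R(r_1,\ldots,r_j)\in S$ we would like to have

$$y_\Phi(\Psi)-z_\Psi\le0\qquad\text{for }\Psi\in\mathtt{options}(\Phi), \qquad (4)$$
$$x_{r_i}(v)-\sum_{\Psi:\,\Psi_i=v}y_\Phi(\Psi)\le0\qquad\text{for }i\in[j],\ v\in\mathtt{choices}(r_i). \qquad (5)$$

Every interpretation $I$ gives a zero-one point that satisfies (4) and (5) and costs at most $c(I)$. The algorithm is summarized below.

> **Plurality Hardening**
>
> $\delta:=1/(2d(Q+2)\log n)$; $\ I:=\emptyset$;
> find a point $(x,y,z)$ of cost at most $5\,{\rm OPT}$ at which every left side in (4) and (5) is at most $\delta$;
> for each reference $r$ with $x_r(r)<1/d$:
> &emsp;choose $h\ne r$ maximizing $x_r(h)$, and add the cheapest arc $r\to h$ to $I$.

The required point can be found by the Frank–Wolfe method [11] with an exponential penalty, as in [15].

**LEMMA 4.2.** *For fixed $k$ and $d$ and any $0<\delta\le1$, such a point can be found in $O(\delta^{-2}n\log^3n)$ steps.*

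PROOF. Let $g_1,\ldots,g_J$ be the left sides in (4) and (5). There are $J=O(n)$ of them. Each is linear, has a bounded number of terms, and lies in $[-1,1]$ at every point. Let $\beta=\delta^{-1}\ln(5nJ)$ and $\tau=1/(8\beta^2)$, and define the convex function

$$F(u)=\bar c(u)+\frac1J\sum_{j=1}^J e^{\beta g_j(u)}.$$

The point $u^*$ of an optimal interpretation has $F(u^*)\le{\rm OPT}+1$. We start at the point of the empty interpretation, where $F\le n+1$.

In each iteration, find a point $u^+$ minimizing $\nabla F(u)\cdot u^+$, and move to $u'=u+\tau(u^+-u)$. The points form a product of simplices and intervals. The minimization is done separately in each factor, so an iteration takes $O(n)$ steps.

Each exponent $\beta g_j$ changes by at most $2\beta\tau\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Since $\bar c\ge0$, we get

$$F(u')\le F(u)+\tau\nabla F(u)\cdot(u^+-u)+4\beta^2\tau^2F(u).$$

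By the choice of $u^+$ and convexity, $\nabla F(u)\cdot(u^+-u)\le F(u^*)-F(u)$. Also $4\beta^2\tau^2=\tau/2$. Therefore

$$F(u')-2F(u^*)\le(1-\tau/2)\,\bigl(F(u)-2F(u^*)\bigr).$$

After $\lceil(2/\tau)\ln(n+1)\rceil=O(\delta^{-2}\log^3n)$ iterations we have $F(u)\le2F(u^*)+1\le5\,{\rm OPT}\le5n$. This bounds $\bar c(u)$. It also gives $e^{\beta g_j(u)}\le5nJ$, that is, $g_j(u)\le\delta$. $\square$

The difficulty lies in the rounding. A rounded tuple $\Psi$ may have $z_\Psi=0$, so we cannot charge it to its own variable. However, each position of it agrees, with probability about $1/d$, with a random option that has been paid for. The next lemma, a relative of Shearer's inequality [7], says that such an option carries a $1/d$ share of the information in the rounded tuple.

**LEMMA 4.3.** *Let $\mathcal X$ be a nonempty finite set of words of length $\ell$, and let $0<\theta<1$. Let $\mathcal Y$ be a finite set with nonnegative weights $z$ of total $Z$, and let $\phi$ map $\mathcal Y$ to words of length $\ell$. Suppose each $X\in\mathcal X$ has a distribution $p_X$ on $\mathcal Y$, with $p_X\le z$ pointwise, such that*

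$$\Pr_{Y\sim p_X}[\phi(Y)_i=X_i]\ge\theta\quad\text{for every }i\in[\ell].$$

*Then $|\mathcal X|^\theta\le2^\ell Z$.*

PROOF. Draw $X$ uniformly from $\mathcal X$ and then $Y$ from $p_X$. Let $p$ be the distribution of $Y$, and let $H$ denote entropy. By Jensen's inequality,

$$H(X)-H(X\mid Y)=\mathbb E\log\frac{p_X(Y)}{p(Y)}\le\mathbb E\log\frac{z_Y}{p(Y)}\le\log Z. \qquad (6)$$

Fix $i$, and let $a(X)\ge\theta$ be the probability, given $X$, that $\phi(Y)_i=X_i$. Define a random bit $E$ as follows. If $\phi(Y)_i=X_i$, set $E=1$ with probability $\theta/a(X)$. In all other cases set $E=0$.

Then $\Pr[E=1\mid X]=\theta$, so $E$ is independent of $X$. Moreover, when $E=1$ the letter $X_i$ is determined by $Y$. Writing $X_{<i}$ for the first $i-1$ letters, we obtain

$$\begin{aligned}H(X_i\mid X_{<i},Y)&\le H(E)+(1-\theta)\,H(X_i\mid X_{<i},Y,E=0)\\&\le1+(1-\theta)\,H(X_i\mid X_{<i},E=0)\\&=1+(1-\theta)\,H(X_i\mid X_{<i}).\end{aligned}$$

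Summing over $i$ gives $H(X\mid Y)\le\ell+(1-\theta)H(X)$. Together with (6), this yields $\theta\log|\mathcal X|\le\ell+\log Z$. $\square$

PROOF OF THEOREM 4.1. The running time follows from Lemma 4.2. If the algorithm adds the arc $r\to h$, then

$$x_r(h)\ge\frac{1-x_r(r)}{d}\ge\frac1{2d}.$$

Hence $w(I)\le2d\,\bar c(u)\le10d\cdot{\rm OPT}$. The first inequality also gives $x_r(r)+x_r(h)\ge1/d$. If no arc is added, then $x_r(r)\ge1/d$. So in all cases $x_r$ gives the set $\{r,I(r)\}$ probability at least $1/d$.

We apply Lemma 4.3 to $\mathcal X=I(S)$. Write each tuple as a word of length $k+1$, consisting of its relation symbol, its arguments, and blanks. Let $\mathcal Y$ consist of all options and an extra symbol $\bot$ with $z_\bot=1$. Then $Z\le6\,{\rm OPT}$. Put $\phi(\Psi)=I(\Psi)$, and define $\phi(\bot)$ arbitrarily.

For $X\in I(S)$, fix $\Phi\in S$ with $I(\Phi)=X$. Let $p_X(\Psi)=\min(y_\Phi(\Psi),z_\Psi)$ for $\Psi\in\mathtt{options}(\Phi)$, and put the remaining mass on $\bot$. Since (4) holds up to $\delta$, that mass is at most $Q\delta$.

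Suppose the $i$th argument of $\Phi$ is $r$. Then $I(\Psi)$ agrees with $X$ in that argument whenever $\Psi_i\in\{r,I(r)\}$. Since (5) holds up to $\delta$, this event has probability at least $1/d-2\delta$ under $y_\Phi$. Under $p_X$ it has probability at least

$$\theta=\frac1d-(Q+2)\delta=\frac1d-\frac1{2d\log n}>0.$$

The relation symbol and the blanks agree whenever $Y\ne\bot$, which has probability at least $1-Q\delta\ge\theta$. The lemma now gives $|I(S)|^\theta\le12\cdot2^k\cdot{\rm OPT}$.

Since $|I(S)|\le n$ and $n^{1/d-\theta}\le2$, we conclude that $|I(S)|^{1/d}\le24\cdot2^k\cdot{\rm OPT}$. The bound on $c(I)$ follows from $|I(S)|\le n^{1-1/d}|I(S)|^{1/d}$. $\square$

Some bound on the arity is necessary. Given a graph, make one tuple for each vertex and one argument position for each edge. In the position of an edge, give its two endpoints the hard references 0 and 1. Give every other vertex a fresh soft reference there, with arcs of weight zero to both. A set of tuples can be merged exactly when its vertices are independent, so OPT is the chromatic number. With unbounded arity the ratio $n^{1-\epsilon}$ is therefore NP-hard already for $d=2$ [19].

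## 5. REFERENCES THAT OCCUR ONCE

Theorem 3.1 with $d=2$ shows that two occurrences of each soft reference are enough to force a polynomial ratio. Here we consider the setting of Theorem 4.1 of [8], where there is only one.

**THEOREM 5.1.** *Fix $k$ and $d$, and consider unweighted bipartite instances with arity at most $k$, ambiguity at most $d$, and at most one occurrence of each soft reference. The ratio $d^k$ can be achieved in polynomial time. For $d\ge3$, every constant ratio below $(d-1)^k$ is NP-hard to achieve.*

PROOF. Define the *box* of a tuple to be the set of tuples obtained by interpreting all its soft references. Interpreting one more reference never increases $|I(S)|$, and different tuples are interpreted independently. So OPT is the least size of a set meeting every box. The union of a maximal family of disjoint boxes is such a set, and its size is at most $d^k\cdot{\rm OPT}$.

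For the lower bound we use the following theorem of Dinur, Guruswami, Khot and Regev [9], in the bounded degree form of [13, Theorem 5]. For $d\ge3$ and $\gamma>0$ there is a constant $D(\gamma)$ such that it is NP-hard to distinguish two kinds of $d$-uniform hypergraphs of maximum degree at most $D(\gamma)$. In the Yes case there is a vertex cover of density at most $(1+\gamma)/(d-1)$. In the No case every vertex set containing no edge has density at most $\gamma$.

Choose a small $\gamma_1$, and let $\gamma_{i+1}=\gamma_i^2/(3D(\gamma_i))$. From a single instance of SAT, produce hypergraphs $(V_i,E_i)$ with parameters $\gamma_i$ for $i\in[k]$. For each $(e_1,\ldots,e_k)\in E_1\times\cdots\times E_k$, create a tuple of fresh soft references whose box is $e_1\times\cdots\times e_k$. In the Yes case the product of the covers meets every box. Its density in $V_1\times\cdots\times V_k$ is at most $(1+\gamma_1)^k/(d-1)^k$.

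In the No case we show, by downward induction on $i$, that every $A\subseteq V_i\times\cdots\times V_k$ of density at least $3\gamma_i$ contains a product of edges. This is clear for $i=k$. For $i<k$, consider the fibers

$$A_y=\{v\in V_i:(v,y)\in A\},\qquad y\in V_{i+1}\times\cdots\times V_k.$$

At least a fraction $\gamma_i$ of them have density at least $2\gamma_i$. Each such fiber contains at least $\gamma_i|V_i|$ edges, because deleting one vertex per edge leaves density at most $\gamma_i$. Since $|E_i|\le D(\gamma_i)|V_i|$, some edge lies in $A_y$ for at least a fraction $\gamma_i^2/D(\gamma_i)=3\gamma_{i+1}$ of all $y$. Applying the induction hypothesis to this set of $y$ completes the step.

So in the No case a set meeting every box has density more than $1-3\gamma_1$. The gap between the two cases tends to $(d-1)^k$ as $\gamma_1\to0$. $\square$

## 6. CONCLUSIONS

Work since [8] has developed other collective approaches to entity resolution (e.g. [4, 18]), and has shown that choosing entities from candidate lists is NP-hard under other objectives [5]. We know of no published approximation guarantee for the cost (1) at bounded ambiguity and arity above one. On the side of lower bounds, the reduction of [8] extends directly to hypergraph vertex cover. This rules out ratios below $d-1$ [9], and below $d$ given the hardness of unique games [14]. For fixed $d$ these are constants, whereas the bound of Theorem 3.1 is polynomial in $n$.

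The closest technical work concerns promise satisfiability [3, 6]. The threshold $1/d$ for true literals and the use of plurality both come from there. In that setting the constraints are part of the input. In hardening, an algorithm must itself decide which hard tuples to pay for, and a reduction cannot forbid any tuple. Lemmas 4.3 and 3.3 address these two differences. Bounding the size of a relation by entropy, and showing tightness by a product construction, is familiar from the study of joins [2]. Our labeling by polynomials is Shamir's secret sharing scheme [17], which has also been used to construct databases in [12].

In this paper we have shown that bipartite hardening with ambiguity $d\ge2$ can be approximated within $O(n^{1-1/d})$ in nearly linear time at every fixed arity. Unless P = NP, no polynomial time algorithm has a smaller exponent at all fixed arities. The arity in our lower bound is very large and grows as $\epsilon$ shrinks, so we have not determined the best exponent for a particular small pair $(k,d)$.
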